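# Sparse Submodular Minimization with Õ(nk²) Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that exactly minimizes a real-valued submodular function on $n$ elements with $\tilde O(nk^2)$ evaluations, provided that some minimizer has at most $k$ elements. The bound does not depend on the function values. The algorithm couples a single dual process, which is never restarted, with cutting-plane searches whose dimension is governed by the sparsity of the solution. The dual process alone also yields a $(1-\epsilon)$-approximate densest supermodular subset from $\tilde O(n/\epsilon^2)$ evaluations.

## 1 Introduction

This paper studies the problem
$$\min_{A\subseteq V} f(A),\qquad |V|=n,$$
where $f$ is submodular and is accessed through an evaluation oracle. It underlies inference in attractive graphical models, structured sparse estimation and data selection [2, 15]. In these applications a regularizer often keeps the solution small, so we assume that some minimizer has at most $k\ll n$ elements. Ideally, an algorithm for this setting should (1) make a nearly linear number of queries in $n$, (2) be exact however badly the values of $f$ are scaled, and (3) depend mildly on $k$.

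These requirements conflict. Cutting-plane methods are exact, but they work in dimension $n$ and make $\tilde O(n^2)$ queries. Subgradient methods exploit sparsity, but their cost is polynomial in the inverse accuracy. Graur, Jiang and Sidford [10] met the first two requirements by deducing constraints of the form "if $p$ is in the minimizer, so is $q$" from approximate dual solutions. Their method pays a high power of $k$. Reading a constraint off a dual solution requires high accuracy, and dual solutions are recomputed as the scale of the problem falls.

We avoid both expenses. We find the constraints by a *local* primal search, which runs a cutting-plane method on a small working set and samples new coordinates as it needs them. Up to logarithms, the search spends $k$ queries per element sought, and it needs only a coarse dual solution. That solution comes from one process that runs through all scales, so each element pays for dual accuracy once.

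The result is an exact algorithm with $\tilde O(nk^2)$ queries. This is polynomially below the general $\tilde O(n^2)$ bound whenever $k\le n^{1/2-\Omega(1)}$. We do not prove that the exponent 2 is optimal, and we have not optimized the logarithmic factors.

## 2 Related Work

For general submodular functions, Lee, Sidford and Wong [14] obtained $\tilde O(n^2)$ queries in the weakly polynomial regime. Jiang [13] obtained an exact $O(n^2\log n)$ bound with exponential computation, and Ene and Nguyen [9] recently achieved it in polynomial time. We use their algorithm on sets of size $\tilde O(k)$.

Sparse minimizers were considered by Chakrabarty et al. [4] and by Axelrod, Liu and Sidford [1], whose bounds are pseudo-polynomial. The closest work is [10], which gives an exact algorithm with $\tilde O(n\,\mathrm{poly}(k))$ queries. We take its overall framework: keep precedence constraints, discard elements that force more than $k$ others, and run a stochastic first-order method on an extension of $f$ that respects the constraints. Such constraints and extensions go back to [12, 19, 7]. Moving elements to the front of an ordering to expose constraints appears in [14, 7, 10], and sampling subgradient entries by binary search appears in [4, 1, 10].

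Our dual process is a randomized multiplicative-weights method in the style of [11]. Our primal search combines a soft version of the center-of-gravity method [3] with a growing working set, as in Clarkson's algorithm [6] and in local flow algorithms [18]. The new ingredients are the cut-or-discover inequality of Section 3.2 and the amortization across scales.

For densest supermodular subsets, Chekuri, Quanrud and Torres [5] showed that $O(\omega\log n/\epsilon^2)$ peeling passes give a $(1-\epsilon)$-approximation. Here $\omega$, the largest marginal value divided by the optimal density, can be as large as $n$. Our bound has no such factor.

## 3 Setup

### 3.1 Notation

For a vector $v$, write $v(A)=\sum_{q\in A}v_q$. For quantities indexed by steps, a subscript $I$ denotes the sum over $t\in I$. The notation $\tilde O$ hides powers of $\log n$. Running times assume exact real arithmetic.

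Let $G$ be submodular on a set $U$ with $G(\emptyset)=0$, and write $G(q\mid A)=G(A\cup\{q\})-G(A)$. The *greedy vector* of an ordering $\pi$ is $g_q=G(q\mid\pi_{<q})$, where $\pi_{<q}$ is the set of predecessors of $q$. It satisfies $g(A)\le G(A)$ for every $A$, with equality on prefixes [8]. The *residual* $r(A)=G(A)-g(A)$ is therefore nonnegative.

### 3.2 A Theoretical Vignette

Suppose we seek a small unknown set $T$ with small residual, and we want to keep variables only for a working set $W$. Take $x\in[0,1]^U$ that vanishes outside $W$, and put
$$P_\theta=\{q:x_q>\theta\},\qquad \rho=\int_{1/2}^1 r(P_\theta)\,d\theta .$$
Move $P_{1/2}$ to the front of $\pi$, in nonincreasing order of $x$. Let $g'$ be the new greedy vector and let $z=g'-g$.

Then $z(U)=0$, and $z(A)\le r(A)$ for all $A$, with equality for $A=P_\theta$ when $\theta\ge1/2$. Elements outside $P_{1/2}$ only gain predecessors, so $z$ is nonpositive on them. Let $c=-z(U\setminus W)$, and let $\nu$ be the distribution $-z/c$ on $U\setminus W$, with $\nu=0$ if $c=0$. We obtain
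$$\langle z,x\rangle=\langle z,x-\tfrac12\mathbf 1\rangle=\rho+\sum_{q\notin P_{1/2}}z_q(x_q-\tfrac12)\ \ge\ \rho+\frac c2, \tag{1}$$
$$z(T\cap W)=z(T)+c\,\nu(T)\ \le\ r(T)+c\,\nu(T). \tag{2}$$

If $r(T)<\rho$, there are two possibilities. Either $z$ separates $x$ from the indicator of $T\cap W$, or a sample from $\nu$ is a new element of $T$ with probability at least $1/2$.

Both outcomes are cheap to use. The entries of $g$ and $g'$ on $W$ cost $O(|W|)$ queries. For a prefix $A$ of $\pi$, let $A'=A\cup P_{1/2}$. Two more queries give
$$z(A\setminus W)=G(A')-g'(A'\cap W)-G(A)+g(A\cap W).$$
Binary search thus samples from $\nu$ with $O(\log|U|)$ queries.

It remains to produce orderings for which a small residual indicates a small function value. This is the task of the dual process.

## 4 Methodology

### 4.1 Primal-Dual Formulation

**Assumption 4.1.** The function $f:2^V\to\mathbb R$ is submodular, $n\ge2$, and we are given $1\le k\le n$ such that some minimizer $S^*$ has $|S^*|\le k$.

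Add a root element $0$ that $f$ ignores. Set $U=V\cup\{0\}$, $S=S^*\cup\{0\}$, $K=k+1$ and $f^*=f(S)$.

**Primal variables.** Call $X\supseteq\{0,p\}$ *$p$-solid* if $f(X)<f(A)$ whenever $\{0,p\}\subseteq A\subsetneq X$. If $p\in S$, every $p$-solid set lies in $S$ (Lemma A.1).

Each element is *live* or *deleted*. For each live $p$ we keep a $p$-solid set $D(p)$ of at most $K$ live elements, such that $q\in D(p)$ implies $D(q)\subseteq D(p)$. Define
$$A^\circ=\{p\text{ live}:D(p)\subseteq A\},$$
and call $A$ *closed* if $A^\circ=A$. The set $A^\circ$ is always closed.

**The surrogate function.** Let $L$ be the least value of $f$ seen so far. Put $\bar f(A)=f(A)-L$ for nonempty closed $A$, and $\bar f(\emptyset)=0$. Let $\gamma_p=\bar f(D(p))$ for live $p$, and $\gamma_p=0$ for deleted $p$. For every $A\subseteq U$, define
$$F(A)=\bar f(A^\circ)+\gamma(A\setminus A^\circ),\qquad H(A)=\gamma(A)-F(A). \tag{3}$$
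One evaluation of $F$ costs one query. The function $H$ is nondecreasing and supermodular (Lemma A.2). Hence $F$ is submodular, and every marginal value of $p$ is at most $\gamma_p$.

**Dual variables.** Each element has an integer height $h_q\ge0$. Sorting by height gives an ordering, and so a greedy vector.

### 4.2 Primal-Dual Local Search

Let $\Lambda=\lceil C\ln n\rceil$ and
$$\eta=\frac1{k\Lambda^3},\qquad B=k^2\Lambda^7,\qquad \Delta=13k\Lambda^4,\qquad \bar t=(n+1)(2B+1).$$
The absolute constant $C$ is chosen so that $\Lambda\ge10^4$ and $\bar t\le2^{\Lambda/10}$. A *block* is a dyadic interval of steps $\{(a-1)2^b+1,\dots,a2^b\}$.

**Algorithm 1.** Start with all elements live, $D(p)=\{0,p\}$ and $h=0$. For $t=1,2,\dots$:

1. Make sure that $f$ is known on $D(p)$ and $(D(p)\setminus\{p\})^\circ$ for all live $p$, and on $\{q:h_q\ge i\}^\circ$ for all $i\ge0$. Update $L$.
2. Let $Z_t=2\gamma(U)$. If $Z_t=0$, return $D(0)\setminus\{0\}$. Otherwise set $G_t=F/Z_t$ and $u_t=\gamma/Z_t$. Let $\pi_t$ order $U$ by nonincreasing height. Let $g_t$ and $r_t$ be its greedy vector and residual for $G_t$, and put $w_t=u_t-g_t\ge0$. These objects are stored implicitly.
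3. *Dual update.* Make at most one move. For each $q$, raise $h_q$ by one with probability $w_t(q)/(1+\eta)$, and replace it by $\max\{h_q-1,0\}$ with probability $u_t(q)$.
4. *Primal update.* For each block $I$ ending at $t$, draw $\Lambda$ independent pools, as defined below, and let $\sigma_I=\sum_{s\in I}1/Z_s$. For each live $p$ with $j=\lfloor u_I(p)/(12\Delta)\rfloor\ge1$:
   - Run Grow$(I,D(p),j)$ on each pool, and let $W$ be the union of the outputs.
   - Find a set $X$ minimizing $f(X)+(\Delta/\sigma_I)|X|$ subject to $D(p)\subseteq X\subseteq W$.
5. Add each $X$ to its $D(p)$, and take the transitive closure over live elements. Delete every $p$ with $\sum_{s\le t}u_s(p)\ge B$ or $|D(p)|>K$. Then delete every $p$ for which $D(p)$ contains a deleted element.

Line 1 makes $F$ nonnegative on the level sets of $h$. These are prefixes of $\pi_t$, so
$$w_t(\{h\ge i\})\le u_t(\{h\ge i\})\quad\text{for all }i\ge0. \tag{4}$$
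In particular $w_t(U)\le u_t(U)=1/2$, so line 3 is well defined. The prefix sums of $w_t$ are values of $H/Z_t$, so sampling from $w_t$ costs $O(\log n)$ queries.

We call $\sum_s u_s(p)$ the *clock* of $p$. No clock exceeds $B+1/2$, so at most $\bar t$ steps are completed.

A *ticket* for $I$ is drawn by choosing $s\in I$ uniformly and then a label $a$ with probability $w_s(a)$. With the remaining probability the ticket is blank. A *pool* is a list of $m=\lceil1600\Lambda|I|/\Delta\rceil$ independent tickets. All elements $p$ share the pools of $I$.

Grow keeps a log-concave distribution $\mu$ on
$$Q(W)=\{v\in[0,1]^U: v=1\text{ on }D,\ v=0\text{ outside }W\}.$$
A *center* of $\mu$ is a point of $Q(W)$ such that every closed halfspace containing it has mass at least $1/3$. Finding one requires no queries.

**Algorithm 2: Grow$(I,D,j)$.** Start with $W=D$. Repeat the following until the pool is exhausted or $N=1600j\Lambda$ tickets have been accepted, and then return $W$.

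1. Choose a center $x$ of $\mu$. Then read the next ticket $(s,a)$ and draw $\theta$ uniformly from $(1/2,1)$.
2. Reject if the ticket is blank or $a\notin P_\theta$. Otherwise accept with probability
$$\frac{G_s\big(a\mid P_\theta\cap(\pi_s)_{<a}\big)-g_s(a)}{w_s(a)}.$$
3. On acceptance, form $z,c,\nu$ from $(G_s,\pi_s,x,W)$ as in Section 3.2. Reweight $\mu$ by $e^{-\ell}$, where
$$\ell(v)=\frac{\max\{0,\sum_{q\in W}z_qv_q\}}{\langle z,x\rangle}.$$
4. On acceptance, if $c>0$, do the following with probability $1/(20\Lambda)$: draw $q\sim\nu$, add it to $W$, and extend $\mu$ by an independent uniform coordinate $v_q$.

### 4.3 Theoretical Analysis

The analysis has three parts. Each statement below holds with high probability and is proved in the appendix.

**Dual progress.** Although $F$ keeps changing, every element $q$ and every interval $I$ of steps satisfy
$$g_I(q)\ge-\Delta. \tag{5}$$
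See Lemma A.3.

**Primal progress.** Suppose a closed set $T\supseteq D(p)$ has $|T\setminus D(p)|\le j$ and $r_I(T)\le j\Delta/80$. Then line 4 finds a set with
$$f(X)\le f(T)+3j\Delta/\sigma_I.$$
See Lemmas A.4 and A.5.

**Primal-dual progress.** For $p\in S$, we compare $D(p)$ with an increasing chain of subsets of $S$. An element joins this chain only once, so (5) controls the total residual of the chain across all scales. This keeps the clock of $p$ at $O(k\Delta\Lambda^2)<B$, and no element of $S$ is deleted. See Lemma A.6.

**Theorem 4.2.** *Under Assumption 4.1, with probability at least $1-1/n$, Algorithm 1 returns an exact minimizer of size at most $k$ after $\tilde O(nk^2)$ queries and polynomial time.*

Aborting a run that exceeds these bounds makes the resource guarantees unconditional. Table 1 compares the result with earlier ones.

| Algorithm | Queries | Output |
|---|---|---|
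| Cutting planes [14] | $\tilde O(n^2\log(M/\epsilon))$ | additive error $\epsilon$ |
| Ene and Nguyen [9] | $O(n^2\log n)$ | exact |
| Stochastic subgradients [1] | $\tilde O(kM^2/\epsilon^2)$ | additive error $\epsilon$ |
| Sparse dual certificates [10] | $\tilde O(n\,\mathrm{poly}(k))$ | exact |
| Theorem 4.2 | $\tilde O(nk^2)$ | exact |

*Table 1: Query complexity when a minimizer has size at most $k$. Here $M=\max_A|f(A)|$.*

### 4.4 Extension to Densest Supermodular Subsets

Let $H$ be nondecreasing and supermodular on $V$ with $H(\emptyset)=0$. We want to maximize the density $H(A)/|A|$. Run only the dual update, with $F(A)=\lambda|A|-H(A)$ and $\gamma_q=\lambda$. Here $\lambda$ is the best density among the nonempty level sets of $h$ seen so far.

**Theorem 4.3.** *For $0<\epsilon<1$, with the parameters of Section A.7, this process finds a set of density at least $1-\epsilon$ times the optimum with probability at least $1-1/n$. It makes $O(n\epsilon^{-2}\log n\log(n/\epsilon))$ queries.*

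## 5 Conclusion

A sparse minimizer of a submodular function can be found exactly with $\tilde O(k^2)$ queries per element. The dual solution needs only modest accuracy, and the precise work takes place on small working sets. If $f$ were a sum of functions on known disjoint groups of size $k$, then [9] would give $\tilde O(nk)$ queries. Whether sparsity alone permits that bound remains open.

## A Proofs

### A.1 Cited Results and Simple Facts

**Small minimizations.** A submodular function on $d$ elements can be minimized exactly, with high probability, using $O(d^2\log d)$ queries and polynomial time [9]. Keeping the best of $O(\Lambda)$ runs reduces the failure probability to $2^{-\Lambda}$. If only queries matter, [13] suffices.

**Centers.** A halfspace containing the mean of a log-concave distribution has mass at least $1/e$, and a one-dimensional log-concave density of variance one is at most one [17]. Thus any point within $1/e-1/3$ of the mean, in the inverse-covariance norm, is a center.

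If $\phi$ is convex and $\mathrm{poly}(n)$-Lipschitz on $[0,1]^d$ with $d\le n$, the density proportional to $e^{-\phi}$ can be sampled to inverse-polynomial total variation error in polynomial time [16]. Since $2^\Lambda=\mathrm{poly}(n)$, averaging polynomially many samples gives a center except with probability $2^{-\Lambda}$.

We analyze the algorithm with every failed call to these two routines replaced by a correct answer. Section A.6 accounts for the failures.

**Concentration.** Let $Y_t\in\{0,1\}$ be adapted, with conditional means $y_t$, and let $0<\xi\le1$. The conditional expectation of $e^{\pm\xi(Y_t-y_t)}$ is at most $e^{\xi^2y_t}$. By Markov's inequality, for a fixed interval $I$,
$$\Pr\big[\,|Y_I-y_I|>\xi y_I+\Lambda/\xi\,\big]\le2e^{-\Lambda}. \tag{6}$$

### A.2 Derivation of the Formulation

**Lemma A.1.** *Let $X$ be $p$-solid.*

1. *If $A\supseteq\{0,p\}$, then $f(A\cup X)\le f(A)$, strictly unless $X\subseteq A$. In particular, $p\in S$ implies $X\subseteq S$.*
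2. *If $q\in X$ and $Y$ is $q$-solid, then $X\cup Y$ is $p$-solid.*
3. *If $\lambda>0$ and $Y$ minimizes $f(Y)+\lambda|Y|$ subject to $X\subseteq Y\subseteq W$, then $Y$ is $p$-solid.*

*Proof.* Part 1 follows from $f(A\cup X)\le f(A)+f(X)-f(A\cap X)$.

For part 2, let $\{0,p\}\subseteq A\subseteq X\cup Y$. Part 1 gives $f(X\cup Y)\le f(A\cup X)\le f(A)$, and equality throughout forces $A=X\cup Y$.

For part 3, let $\{0,p\}\subseteq A\subseteq Y$. Optimality and part 1 give $f(Y)\le f(A\cup X)\le f(A)$, and equality throughout forces $A=Y$. ∎

Consequently, Algorithm 1 maintains the stated properties of the sets $D(p)$. As $D(p)$ grows, $f(D(p))$ decreases.

**Lemma A.2.** *After line 1, $H$ is nondecreasing and supermodular, and $H(\emptyset)=0$.*

*Proof.* Unions and intersections of closed sets are closed, and every nonempty closed set contains $0$. Hence $\bar f$ is submodular on closed sets, and $\phi(A)=\gamma(A)-\bar f(A)$ is supermodular on them.

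Let $A\subsetneq A'$ be closed, and choose $p\in A'\setminus A$ with $|D(p)|$ smallest. Every $q\in D(p)\setminus A$ has $D(q)=D(p)$. Every $q\in D(p)\cap A$ has $p\notin D(q)$. Therefore $A\cap D(p)=(D(p)\setminus\{p\})^\circ$, on which $\bar f\ge0$ by line 1. It follows that
$$\bar f(A\cup D(p))-\bar f(A)\le\bar f(D(p))-\bar f(A\cap D(p))\le\gamma_p .$$
Since $\gamma\ge0$, we get $\phi(A\cup D(p))\ge\phi(A)$. Iterating gives $\phi(A')\ge\phi(A)$.

Finally, $H(A)=\phi(A^\circ)$. The lemma follows because, for arbitrary sets, $(A\cap A')^\circ=A^\circ\cap A'^\circ$ and $(A\cup A')^\circ\supseteq A^\circ\cup A'^\circ$. ∎

### A.3 Dual Progress

**Lemma A.3.** *Let $0<\eta\le1/10$, $\Lambda\ge1$, $B=\Lambda/\eta^2$ and $\Delta=13\Lambda/\eta$. Starting from $h=0$, run the dual update for at most $\bar t$ steps, where $\bar t\ge|U|$. Suppose that $u_t,w_t\ge0$ are determined by the past and satisfy (4), $u_t(U)=1/2$, and $\sum_tu_t(q)\le2B$ for all $q$. Then, except with probability $6\bar t^3e^{-\Lambda}$, all heights stay at most $\Delta$, and (5) holds for all $q$ and all intervals $I$.*

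*Proof.* Put $R=\Lambda/\eta=\eta B$, $y_q=(1+\eta)^{h_q}$ and $\Phi=\sum_qy_q$. The vector $y$ is a nonnegative combination of indicators of level sets, so (4) gives $\langle w_t-u_t,y\rangle\le0$. The conditional expected change in $\Phi$ is
$$\frac{\eta}{1+\eta}\Big(\langle w_t-u_t,y\rangle+u_t(\{h=0\})\Big)\le1 .$$
Thus $\Phi+\bar t-t$ is a nonnegative supermartingale with initial value at most $2\bar t$. Except with probability $2\bar te^{-\Lambda}$, we have $\Phi\le e^\Lambda$ throughout, and hence $h_q\le2R$.

Let $N^+$ and $N^-$ count the raises and the attempted lowerings of $h_q$ during $I$. Apply (6) with $\xi=\eta$ to all $q$ and $I$. Except with probability $4\bar t^3e^{-\Lambda}$,
$$N^+\ge\frac{1-\eta}{1+\eta}\,w_I(q)-R,\qquad N^-\le(1+\eta)u_I(q)+R .$$
The height bound gives $N^+-N^-\le2R$. Therefore
$$w_I(q)\le(1+4\eta)u_I(q)+5R\le u_I(q)+13R. \qquad∎$$

### A.4 Primal Progress

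Given $I,D,j$, call $W$ *useful* if some $P$ with $D\subseteq P\subseteq W$ has $r_I(P)\le j\Delta$.

**Lemma A.4.** *Condition on the history before the pools of $I$ are drawn. Suppose that $j\ge1$ and that some $T\supseteq D$ has $|T\setminus D|\le j$ and $r_I(T)\le j\Delta/80$. Then Grow$(I,D,j)$ returns a useful set with probability at least $1/2$.*

*Proof.* Supersets of useful sets are useful. For the analysis, stop Grow as soon as $W$ is useful. Let $m'$ and $N'$ be the numbers of tickets read and accepted before it stops.

*Acceptance probabilities.* The numerator in line 2 lies in $[0,w_s(a)]$, because $G_s$ is submodular and its marginals are bounded by $u_s$. Summed over $a\in P_\theta$, the numerators telescope to $r_s(P_\theta)$. Let $\rho_s=\int_{1/2}^1r_s(P_\theta)\,d\theta$. Given $x$, the next ticket has time $s$ and is accepted with probability $2\rho_s/|I|$. While $W$ is not useful, the total acceptance probability is
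$$\alpha=\frac2{|I|}\int_{1/2}^1r_I(P_\theta)\,d\theta\ \ge\ \frac{j\Delta}{|I|}. \tag{7}$$
An accepted ticket has $\rho_s>0$, so $\ell$ is well defined by (1).

*The potential.* Let $\Psi$ be the integral of $\exp(-\sum\ell)$ over the free coordinates of $Q(W)$, where the sum runs over the losses created so far. Initially $\Psi=1$. Each loss reads only the coordinates present at its creation, so adding a coordinate leaves $\Psi$ unchanged.

A new loss is at least one on a halfspace containing the center $x$. Each acceptance therefore multiplies $\Psi$ by at most $1-\frac13(1-e^{-1})<e^{-1/5}$.

For a lower bound, let $\varepsilon=1/|I|\ge e^{-\Lambda}$. Consider the points of the final $Q(W)$ that are within $\varepsilon$ of the indicator of $T$ in every coordinate of $W$. They have volume $\varepsilon^{|W\setminus D|}$. We have $\|z\|_1\le1$, since $z=w_s-(u_s-g')$ is a difference of two nonnegative vectors of mass at most $1/2$. By (1) and (2), on these points each loss is at most
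$$\kappa=\frac{r_s(T)+\varepsilon}{\rho_s}+2\nu(T).$$
Comparing the two bounds on $\Psi$ gives
$$N'/5\le\sum_{\text{accepted}}\kappa+\Lambda|W\setminus D|. \tag{8}$$

*Expectations.* For one ticket, the conditional expected contribution of the first term of $\kappa$ is at most
$$\frac2{|I|}\big(r_I(T)+1\big)\le\frac{j\Delta}{20|I|}\le\frac\alpha{20}.$$
Its expected total is thus at most $\mathbb EN'/20$.

Each acceptance adds a new element of $T$ with probability $\nu(T)/(20\Lambda)$, and at most $j$ such elements can be added. Hence $2\,\mathbb E\sum\nu(T)\le40j\Lambda$. Also $\Lambda\,\mathbb E|W\setminus D|\le\mathbb EN'/20$.

Substituting in (8) gives $\mathbb EN'\le400j\Lambda=N/4$. By (7), $\mathbb Em'\le\frac{|I|}{j\Delta}\mathbb EN'\le m/4$. Failure requires $N'=N$ or $m'=m$, and each has probability at most $1/4$. ∎

**Lemma A.5.** *Assume (5). In line 4 of Algorithm 1, let $D=D(p)$, and let $T\supseteq D$ be closed with $|T\setminus D|\le j$. If $W$ is useful, then $f(X)\le f(T)+3j\Delta/\sigma_I$.*

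*Proof.* Let $P$ witness usefulness. Submodularity and $G_s(P\cup T)\ge g_s(P\cup T)$ give
$$G_s(P\cap T)\le G_s(T)+r_s(P)-g_s(T\setminus P).$$
Summing over $s\in I$ and using (5), we get $G_I(P\cap T)-G_I(T)\le2j\Delta$.

The sets $D(\cdot)$ only grow, so $T$ was closed at every step $s\in I$. Let $A_s=(P\cap T)^\circ$, computed at step $s$. It contains $0$ and $p$. By (3),
$$G_s(P\cap T)-G_s(T)\ge\big(f(A_s)-f(T)\big)/Z_s .$$
Hence some $s$ has $f(A_s)\le f(T)+2j\Delta/\sigma_I$.

By Lemma A.1, $f(A_s\cup D)\le f(A_s)$. The set $A_s\cup D$ is feasible for the problem defining $X$ and has at most $j$ elements outside $D$. So $f(X)\le f(A_s)+j\Delta/\sigma_I$. ∎

### A.5 Primal-Dual Progress

Fix $p\in S$. For each $\lambda>0$, fix a minimizer $M_\lambda$ of $f(A)+\lambda|A|$ over $A\supseteq\{0,p\}$. Lemma A.1 gives $M_\lambda\subseteq S$, and comparison with $S$ gives $f(M_\lambda)\le f^*+\lambda k$. For any $A\supseteq\{0,p\}$,
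$$f(A)-f(A\cup M_\lambda)\ge f(A\cap M_\lambda)-f(M_\lambda)\ge\lambda|M_\lambda\setminus A|.$$
This has two consequences:
$$M_\lambda\subseteq M_{\lambda'}\ \text{ if }\lambda'<\lambda,\qquad M_\lambda\subseteq A\ \text{ if }f(A)-f^*<\lambda. \tag{9}$$

Let $D_t$ denote the sets at the start of step $t$, and let $\delta_t=f(D_t(p))-f^*$. The gaps $\delta_t$ are nonincreasing. For $b\in\mathbb Z$, *epoch $b$* is the interval of steps with $2^{b-1}<\delta_t\le2^b$. Put $\lambda_b=2^b/(8000k)$.

Suppose a block $I$ ends at a step $t$ of epoch $b$, and all of $S$ is live at the start of that step. Its *target* is
$$T_I=\bigcup_{q\in M_{\lambda_b}}D_t(q).$$
The target is closed and is determined before the pools of $I$ are drawn. By Lemma A.1,
$$D_t(p)\subseteq T_I\subseteq S,\qquad f(T_I)\le f(M_{\lambda_b})\le f^*+2^b/8000. \tag{10}$$

Say that *the searches succeed* if, for all $p\in S$ and all such $I$, the set $W$ in line 4 is useful whenever $T_I$ meets the hypotheses of Lemma A.4. There are $\Lambda$ independent pools, so each pair $(p,I)$ violates this with probability at most $2^{-\Lambda}$.

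**Lemma A.6.** *If (5) holds and the searches succeed, no element of $S$ is ever deleted.*

*Proof.* For $p\in S$ we have $D(p)\subseteq S$. The first deletion in $S$ must therefore be caused by the clock of an element of $S$. Consider steps $1,\dots,t_1$, where all of $S$ is live at the start of step $t_1$. It suffices to show that $\tau=\sum_{t\le t_1}u_t(p)<B$ for each $p\in S$.

Since $L\ge f^*$, we have $u_t(p)\le\delta_t/Z_t$. Steps with $\delta_t=0$ contribute nothing, and we ignore them. There are at most $K$ nonempty epochs, because $D(p)$ takes at most $K$ values. Truncate the epochs at $t_1$. Set aside the last step of each, and partition the rest of each epoch into at most $2\log_2\bar t+2\le\Lambda$ blocks.

*One block.* Let $I$ be one of these blocks, lying in epoch $b$ and ending at $t$. Put $j=\lfloor u_I(p)/(12\Delta)\rfloor$ and $j_I^*=|T_I\setminus D_t(p)|$. By (10), $j_I^*\ge1$.

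Suppose that $j\ge j_I^*$ and $r_I(T_I)\le j\Delta/80$. Then $W$ is useful. Since $12j\Delta\le u_I(p)\le2^b\sigma_I$, Lemma A.5 gives
$$\delta_{t+1}\le f(X)-f^*\le2^b/8000+2^b/4<2^{b-1}.$$
This is impossible, because step $t+1$ is in the same epoch.

So either $j<j_I^*$, which gives $u_I(p)\le12\Delta j_I^*$, or $j\ge1$ and $u_I(p)\le24j\Delta\le1920\,r_I(T_I)$. In both cases,
$$u_I(p)\le12\Delta j_I^*+1920\,r_I(T_I). \tag{11}$$

*The sum of the sizes.* Suppose $q\in T_I$ for a block in epoch $b$. By (9), once $\delta_t<\lambda_b$, the closed set $D_t(p)$ contains $M_{\lambda_b}$ and hence $T_I$. So $q$ is counted in $j_I^*$ during at most $\log_2(8000k)+1\le\Lambda$ epochs. Therefore $\sum_Ij_I^*\le k\Lambda^2$.

*The sum of the residuals.* Treat each step that was set aside as a block of length one. Let $T_t$ be the target of the block containing $t$. By (9) and the growth of the sets $D(\cdot)$, the sets $T_t$ form an increasing chain in $S$. Each element belongs to $T_t$ during a single interval, so (5) gives $\sum_tg_t(T_t)\ge-K\Delta$.

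Let $L_t\ge f^*$ be the value of $L$ at step $t$. By (10),
$$f(T_t)-L_t\le\frac{\delta_t}{4000}-(L_t-f^*)\le\frac{f(D_t(p))-L_t}{4000}.$$
The set $T_t$ is closed at step $t$, so $G_t(T_t)\le u_t(p)/4000$. Hence
$$\sum_tr_t(T_t)\le\tau/4000+K\Delta .$$

Residuals are nonnegative. Summing (11) and restoring the steps set aside, we obtain
$$\tau\le K/2+12k\Lambda^2\Delta+1920K\Delta+\tau/2 .$$
Thus $\tau\le313k^2\Lambda^6<B$. ∎

### A.6 Correctness and Query Complexity

*Proof of Theorem 4.2.* We require the following events.

- The conclusion of Lemma A.3 holds, and the searches succeed.
- All center computations and small minimizations are correct.
- Each pool of each block $I$ has at most $2m\,w_I(a)/|I|+\Lambda$ tickets with label $a$, for every $a$. This is (6) with $\xi=1$.
- Every accepted ticket has $\rho_s\ge e^{-\Lambda}$. By the acceptance probabilities in Lemma A.4, a given ticket violates this with probability at most $2e^{-\Lambda}$.

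There are at most $\bar t^3$ calls to Grow, and each reads at most $\bar t$ tickets. The total failure probability is $O(\bar t^42^{-\Lambda})=O(\bar t^{-6})$, which is at most $1/n$. Assume from now on that all the events hold.

*Correctness.* At termination $\gamma=0$. By Lemma A.6, all of $S$ is live, so $S$ is closed. Lemma A.2 and line 1 give
$$0\le H(S)\le H(U)=-F(U)\le0 .$$
Thus $f^*-L=F(S)=0$. Since $\gamma_0=0$, we also have $f(D(0))=L$. Finally $D(0)\subseteq S$, so the output has size at most $k$.

*Line 1.* While $p$ is live, the sets $D(p)$ and
$$(D(p)\setminus\{p\})^\circ=\{q\in D(p):p\notin D(q)\}$$
change $O(K)$ times. A dual move changes at most one level set. All of the at most $\Delta+2$ level sets are queried again only after some $D(p)$ grows or an element is deleted, which happens in $O(nK)$ steps. The total is $O(\bar t+nK\Delta)=\tilde O(nk^2)$.

*Dual updates and pools.* Each move and each ticket costs $O(\log n)$ queries. We have $m\le|I|$, and the lengths of all blocks sum to at most $\bar t\Lambda$. The total is $\tilde O(\bar t)=\tilde O(nk^2)$.

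*Searches.* Fix $p$ and $I$ with $j\ge1$. Then $j=O(B/\Delta)=\tilde O(k)$. In one call to Grow, $|W|\le K+N$. By Section 3.2, the accepted tickets cost $O(N(K+N+\log n))=\tilde O(jk)$ queries.

Testing a ticket costs $O(1)$ queries if its label is in $W$, and none otherwise. By (5), $\sum_tw_t(a)\le B+\frac12+\Delta\le2B$ for every $a$. Also $m/|I|=O(\Lambda/\Delta)$, because $j\ge1$ forces $|I|\ge24\Delta$. The tests therefore cost
$$O\Big(\frac\Lambda\Delta\big(w_I(D(p))+2BN\big)+\Lambda(K+N)\Big)=\tilde O\Big(\frac{w_I(D(p))}\Delta+jk\Big).$$
The minimization defining $X$ involves at most $\Lambda N$ free elements, so it costs $\tilde O(j^2)=\tilde O(jk)$.

Now sum over the blocks of one length. The values of $j$ sum to $O(B/\Delta)=\tilde O(k)$. All the sets $D(p)$ used in searches lie in one set of size at most $K$, so the terms $w_I(D(p))$ sum to at most $2BK$. There are at most $\Lambda$ lengths. Each $p$ thus costs $\tilde O(k^2)$ queries.

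*Time.* Every loss is $e^\Lambda$-Lipschitz, because $\|z\|_1\le1$ and $\langle z,x\rangle\ge\rho_s\ge e^{-\Lambda}$. Centers can therefore be computed in polynomial time. All other operations also take polynomial time. ∎

### A.7 Convergence for Densest Supermodular Subsets

*Proof of Theorem 4.3.* If $H(V)=0$, every nonempty set is optimal. Otherwise $\lambda>0$ throughout, because $V$ is a level set.

Take $\eta=\epsilon/13$, $\Lambda=\lceil C\ln(n/\epsilon)\rceil$ and $B=\Lambda/\eta^2$, and run $\bar t=\lceil2nB\rceil$ steps. Let $\lambda_t$ be the value of $\lambda$ at step $t$. Then $Z_t=2n\lambda_t$ and $u_t(q)=1/(2n)$, and the definition of $\lambda_t$ gives (4). For $C$ large enough, Lemma A.3 gives (5) with $\Delta=\epsilon B$, with probability at least $1-1/n$.

Let $A$ have the optimal density $\lambda^*$. Summing $g_t(A)\le G_t(A)$ over all steps,
$$-\epsilon B|A|\le\sum_t\frac{|A|}{2n}\Big(1-\frac{\lambda^*}{\lambda_t}\Big)\le B|A|\Big(1-\frac{\lambda^*}{\lambda_{\bar t}}\Big).$$
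Hence $\lambda_{\bar t}\ge\lambda^*/(1+\epsilon)\ge(1-\epsilon)\lambda^*$. Each step changes at most one level set and costs $O(\log n)$ queries, which gives the stated bound. ∎
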